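# A Square-Root Law for Narrow Soft-Deep Boltzmann Machines with Gaussian Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Kiwaki measured the power of a Boltzmann machine (BM) by its number of effective mixtures, the number of linear regions of its hard-min free energy over real visible vectors. With tuned weights, soft-deep BMs (sDBMs) beat restricted BMs (RBMs) exponentially in this measure. We prove that the ranking is reversed for random weights. Consider $d$ visible units, $N\ge d$ centered hidden units, and independent Gaussian weights with fan-in scaling. Up to factors $(\log N)^{O(d)}$, the number of regions in the unit ball lies between $(N/d)^{d/2}$ and $(N/d)^d$ for every pattern of hidden connections, provided that all hidden units are connected to the visible layer. The RBM attains the upper end. An sDBM whose width is at most $d$ times its depth attains the lower end, the square root of the RBM count. For these sDBMs we determine the count, to the same accuracy, for every radius from one to infinity and every coupling strength from zero to the fan-in scale. The estimates are uniform in $d$, and they separate the two architectures in the unit ball once $N/d$ exceeds a fixed power of $\log N$.

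## 1 Introduction

A distributed representation is efficient when a few hidden units divide the input space into many pieces. Deep rectifier networks can produce exponentially more linear regions than shallow ones [2]. Kiwaki [1] asked whether generative models enjoy a similar advantage, and counted the linear regions of the hard-min free energy of a BM. An RBM with $d$ visible and $N$ hidden units has at most $\sum_{j\le d}\binom Nj$ regions. An sDBM, in which all pairs of layers are connected, can have $2^N$ regions when its layers have at most $d$ units.

The second count comes from one carefully chosen weight configuration. It does not tell us whether the added connections usually create regions. The corresponding question for rectifier networks was raised in [2]. Hanin and Rolnick [7] later bounded the expected number of regions at initialization independently of depth. One might therefore expect a random sDBM to behave like an RBM of the same size.

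In this paper we show that a narrow random sDBM has far fewer regions than that. Our contributions are as follows. All of them concern Gaussian weights with fan-in scaling and $\pm1$ hidden units, and hold up to factors $(\log N)^{O(d)}$.

First, we bound the count for all patterns of hidden connections at once. If every hidden unit is connected to the visible layer, the number of regions in the unit ball lies between $(N/d)^{d/2}$ and $(N/d)^d$. Second, and mainly, we show that an sDBM with $L$ layers of width $M\le dL$ attains the minimum of this range, while the RBM attains the maximum. This covers every architecture with $N\ge d$ for which [1] constructs $2^N$ regions. Finally, for the same sDBMs we find the dependence on the coupling strength and on the size of the domain. On the whole of $\mathbb R^d$, with $d$ fixed, the count is $N^{d-1/2+o(1)}$.

Other comparisons of deep and shallow BMs mostly concern the best choice of weights [3, 4, 5]. Bansal et al. [6] study a different average-case capacity, based on modes. Smoothed analysis gives polynomial upper bounds on related counts when the number of objectives is fixed [8, 9]. Our general upper bound and our isolation lemma adapt ideas from that work, but such bounds do not detect a loss caused by the couplings.

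The closest earlier ideas come from the physics of the Sherrington–Kirkpatrick spin glass. Stability arguments suggest that its ground state has few small local fields [10, 11]. Along a one-parameter field sweep, large jumps of the ground state are predicted at a spacing of order $N^{-1/2}$ [12, 13]. Our exponent for $d=1$ agrees with this. Crossings along lines, however, do not determine the number of regions in $d$ dimensions, because a typical line misses small regions. The main work below is to control these small regions, uniformly as $d$ grows.

## 2 Random Soft-Deep BMs

We write hidden states in centered form, $\sigma=2h-1\in\{\pm1\}^N$, as in the centering method [15]. This does not change the family of machines. The energy is

$$E(v,\sigma)=-\sum_{i=1}^N\sigma_i(W_i\cdot v+b_i)-\gamma\sum_{i<j}J_{ij}\sigma_i\sigma_j,\qquad v\in\mathbb R^d .$$

Here $J$ is symmetric with zero diagonal, and $\gamma\in[0,1]$ is the coupling strength. We omit visible biases, which do not affect the regions.

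**Definition 1.** In a *Gaussian BM*, all parameters are independent centered Gaussians. The entries of $W$ and $b$ have variance $1$, and $\sum_j\operatorname{Var}J_{ij}\le1$ for every $i$. A *Gaussian sDBM* is a Gaussian BM whose $N=LM$ hidden units form $L$ layers of width $M$, with $\operatorname{Var}J_{ij}=1/N$ for units in different layers and $J_{ij}=0$ within a layer.

Setting $\gamma=0$ gives an RBM. Setting $\gamma=1$ and $|v|\le1$ is the usual fan-in scaling: data in $[0,1]^d$ with weights of variance $1/d$ correspond to points of the unit ball.

Throughout, $1\le d\le N$, and

$$n=N/d,\qquad \Lambda=\log N,\qquad D=d\Lambda .$$

The letters $C,c$ denote positive absolute constants that may change from line to line, and $N$ exceeds an absolute constant. A statement holds *typically* if it fails with probability at most $CN^{-40d}$.

## 3 Quantifying the Typical Efficiency of Distributed Representations

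### 3.1 Hard-min Free Energy and Optimal States

**Definition 2.** The hard-min free energy is $\hat F(v)=\min_\sigma E(v,\sigma)$. For $1\le r\le\infty$, let $R(r)$ be the number of its linear regions that meet the ball $|v|<r$. Thus $R(\infty)$ is the number of effective mixtures of [1].

We use homogeneous coordinates $u=(u_0,\dots,u_d)$, with unit sphere $S\subset\mathbb R^{d+1}$. Put $a_i=(b_i,W_i)$ and $\theta_i(u)=a_i\cdot u$. For a set $A$ of hidden units, put

$$J_A(\sigma)=\sum_{i<j,\ i,j\in A}J_{ij}\sigma_i\sigma_j ,$$

and write $J(\sigma)$ when $A$ contains all units. Define

$$p(\sigma)=\sum_i\sigma_ia_i+\gamma J(\sigma)e_0,\qquad H_u(\sigma)=u\cdot p(\sigma).$$

Then $-E(v,\sigma)=H_{(1,v)}(\sigma)$. We call $\sigma$ *optimal* at $u$ if it maximizes $H_u$. At a fixed $u\neq0$ the optimal state is almost surely unique, and we denote it by $\sigma(u)$.

The *stability* of unit $i$ is the linear function of $u$ given by

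$$\lambda_i(\sigma,u)=\sigma_i\big(\theta_i(u)+\gamma u_0(J\sigma)_i\big).$$

Let $\sigma^A$ be $\sigma$ with the units in $A$ flipped. The cost of this flip is

$$H_u(\sigma)-H_u(\sigma^A)=2\sum_{i\in A}\lambda_i(\sigma,u)-4\gamma u_0J_A(\sigma).\tag{1}$$

### 3.2 The Number of Effective Mixtures of a Random BM

Random biases alone rule out a large gain over the RBM.

**Proposition 3.** Fix any $W$, and replace the coupling term of $E$ by any fixed function of $\sigma$. Let the $b_i$ be independent Gaussians with arbitrary means and standard deviations $s_i>0$. If $\phi\ge1$ and $|W_i|\le\phi s_i\sqrt d$ for all $i$, then $\mathbb E R(1)\le(C\phi n\sqrt\Lambda)^d$.

There is also a general lower bound. The mean of $p(\sigma(u))$ moves at a speed of order at least $N$ as $u$ varies, while each of its coordinates fluctuates by only $O(\sqrt N)$.

**Theorem 4.** Every Gaussian BM satisfies $\mathbb ER(1)\le(Cn\Lambda)^d$, and typically $R(1)\ge(cn/\Lambda)^{d/2}$.

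### 3.3 The Number of Effective Mixtures of a Random sDBM

#### 3.3.1 Region Boundaries and Soft Units

For $u\in S$, let

$$t(u)=\gamma|u_0|,\qquad \ell(u)=\frac1n+\frac{t(u)}{\sqrt n}.$$

The length $\ell(u)$ plays the role of the size of a region near $u$.

Our first lemma says that the slope of $\hat F$ changes across a boundary by roughly the square root of the number of flipped units. The reason is that the event of a tie is a convex set of parameters with a reflection symmetry.

**Lemma 5.** Every Gaussian BM typically has the following property. Whenever $\sigma$ and $\sigma^A$ are both optimal at some $u\in S$,
$$|p(\sigma)-p(\sigma^A)|\le C\sqrt{|A|D}.$$

Our second lemma is a uniform version of the stability argument of [10, 11]. If too many units had small stability, some group of them could gain by flipping together.

**Lemma 6.** A Gaussian sDBM with $M\le dL$ typically has the following property. For every $u\in S$, every $\sigma$ optimal at $u$, and every $\varepsilon\ge0$,
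$$\#\{i:\lambda_i(\sigma,u)\le\varepsilon\}\le CD\,\big(1+\varepsilon/\ell(u)\big)^2 .$$

#### 3.3.2 Main Results

**Theorem 7.** Consider a Gaussian sDBM with $M\le dL$, and let $0\le\gamma\le1$ and $1\le r\le\infty$. Put $\gamma_*=\max(\gamma,n^{-1/2})$ and

$$\Phi=\Big(\frac{\sqrt n}{\gamma_*}\Big)^{d}\min\big(r,\gamma_*\sqrt n\big)^{d-1}.$$

Then $\mathbb ER(r)\le\Lambda^{6d}\,\Phi$, and typically $R(r)\ge\Lambda^{-2d}\,\Phi$. The lower bound does not require $M\le dL$.

The key to the upper bound is a change of parameters that enlarges a given region. Suppose that $\sigma$ is optimal somewhere near $u$, possibly on a tiny set. We strengthen each unit by an amount roughly inversely proportional to its stability. By Lemma 6, this costs a factor of only $C^d$ in probability. By Lemma 5, the enlarged region contains $u$. Since only one state is optimal at $u$, few states can have been optimal near $u$. Configuration-dependent shifts with a controlled Jacobian are familiar from Mermin–Wagner arguments, such as [14].

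The principal values of $\Phi$ are these.

| | unit ball | all of $\mathbb R^d$ |
|---|---|---|
| RBM ($\gamma=0$) | $n^d$ | $n^d$ |
| sDBM, $n^{-1/2}\le\gamma\le1$ | $(\sqrt n/\gamma)^d$ | $n^{d-1/2}/\gamma$ |
| sDBM, $\gamma=1$ | $n^{d/2}$ | $n^{d-1/2}$ |

Markov's inequality gives $\log R(r)=\log\Phi+O(d\log\log N)$ with probability tending to one. This yields the square-root law.

**Corollary 8.** Consider Gaussian sDBMs with $M\le dL$ and $\log n/\log\log N\to\infty$ as $N\to\infty$. Then, in probability,
$$\frac{\log R(1)}{d\log n}\longrightarrow\begin{cases}1,&\gamma=0,\\ 1/2,&\gamma=1.\end{cases}$$
If $d$ is fixed and $\gamma=1$, then also $R(\infty)=N^{d-1/2+o(1)}$ in probability.

## 4 Remarks

Very weak couplings already reduce the count. For fixed $d$, the loss in Theorem 7 begins near $\gamma=N^{-1/2}$, where an individual coupling has size $1/N$.

The results have several limits. They concern random weights and real visible vectors, and make no claim about trained machines or their likelihoods. The logarithmic factors are not optimized, so Theorem 7 separates the architectures only when $n$ exceeds a power of $\log N$. We do not prove a matching upper bound for wide layers, $M>dL$. Conventional deep BMs, whose upper layers have no visible connections, are covered only by Proposition 3.

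### 4.1 Soft-Deep Regularization

Kiwaki [1] proposed $L^2$ penalties that vary geometrically between layers, to encourage weights on many scales. Such penalties correspond to a Gaussian prior with unequal variances. Suppose that each bias is also an independent Gaussian, with standard deviation at least that of its unit's visible weights. Conditioning on the weights and applying Proposition 3, as in the proof of Theorem 4, gives $\mathbb ER(1)\le(Cn\Lambda)^d$ for every choice of variances. Under this assumption, multiple scales alone do not produce a count that is exponential in $N$ for fixed $d$.

## 5 Conclusion

We determined the typical number of effective mixtures of Gaussian sDBMs with $M\le dL$, up to factors $(\log N)^{O(d)}$. To this accuracy, and in the unit ball, the RBM has the most regions among Gaussian BMs and the fully coupled narrow sDBM has the fewest. Soft-deep connections allow exponentially many regions when they are tuned, but they reduce the count to a square root when they are random.

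## A Proof of Theorems

### A.1 Preliminaries

We use the following standard facts [16, 17].

**(F1)** A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$.

**(F2)** The same bound holds, about the conditional mean, after conditioning on a convex set of positive probability. This is concentration for strongly log-concave measures. Let $X$ be a linear function of the Gaussian vector, with values in a space of dimension at most $d+1$ and unconditional covariance at most $s^2I$. A union bound over a $\frac12$-net of at most $5^{d+1}$ directions shows that $X$ lies within $Cs\sqrt D$ of its conditional mean, with conditional probability at least $1-N^{-60d}$.

**(F3)** For a uniform unit vector $e\in\mathbb R^d$, we have $\mathbb P(|w\cdot e|>x|w|/\sqrt d)\le2e^{-x^2/2}$. Hence, for any $N$ vectors $w_i$, with probability at least $\frac12$ all of them satisfy $|w_i\cdot e|\le2|w_i|\sqrt{\Lambda/d}$.

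Let $\mu$ be the uniform probability measure on $S$. A cap of radius $x\le1$ has measure between $(cx)^d$ and $(Cx)^d$. Also, $\mu(|u_0|\le x)\le C\sqrt d\,x$.

By (F1) and the usual bound on the norm of a Gaussian matrix, typically

$$\sum_i|a_i|+\sum_{i<j}|J_{ij}|\le N^3,\qquad\max_i|a_i|\le C\sqrt D,\qquad\max_{u\in S}|\theta(u)|\le C\sqrt{N\Lambda}.\tag{2}$$

The first inequality in fact fails with probability at most $e^{-N^3}$.

Fix an $N^{-6}$-net $\mathcal N\subset S$ with $|\mathcal N|\le N^{14d}$. Call a state *near-optimal* if its value is within $\eta=N^{-2}$ of the maximum. Under the first inequality of (2), a state that is optimal at $u\in S$ is near-optimal at the nearest net point. Its stabilities at the two points differ by at most $N^{-3}$.

The next lemma is an isolation argument in the style of [8, 9].

**Lemma 9.** Let $\theta$ be a standard Gaussian vector with at most $N$ coordinates, and let $g$ be any fixed function of $\sigma$. The number $Z$ of near-optimal states of $\theta\cdot\sigma+g(\sigma)$ satisfies $\mathbb EZ^2\le2$.

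*Proof.* Suppose that $Z\ge2^k$. Choose a unit on which the near-optimal states disagree, and keep the larger of the two classes. Doing this $k$ times gives distinct units $i_1,\dots,i_k$ with signs.

With $i_1,\dots,i_{j-1}$ clamped to their signs, the best values for $\sigma_{i_j}=1$ and $\sigma_{i_j}=-1$ differ by at most $\eta$. This difference equals $2\theta_{i_j}$ plus a quantity that does not involve $\theta_{i_1},\dots,\theta_{i_j}$. For fixed units and signs, integrate over $\theta_{i_1},\theta_{i_2},\dots$ in that order. The $k$ conditions then have joint probability at most $\eta^k$.

Hence $\mathbb P(Z\ge2^k)\le(2N\eta)^k=(2/N)^k$, and $\mathbb EZ^2\le1+\sum_{k\ge1}4^{k+1}(2/N)^k\le2$. ∎

Conditionally on $J$, the lemma applies to $H_u$ for each $u\in S$. Let $R^*$ count the states that are optimal somewhere on $S$. Then $\mathbb E(R^*)^2\le2|\mathcal N|^2+4^Ne^{-N^3}\le3N^{28d}$. By Cauchy–Schwarz,

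$$\mathbb E[R^*\mathbf 1_{\mathcal G^c}]\le1\quad\text{for every event }\mathcal G\text{ that holds typically.}\tag{3}$$

### A.2 On Region Boundaries

For a set $A$, the *gauge transformation* [18] negates $a_i$ for $i\in A$, and negates $J_{ij}$ when exactly one of $i,j$ lies in $A$. It preserves the law of the parameters. It replaces $p(\tau)$ by $p(\tau^A)$ for every state $\tau$.

*Proof of Lemma 5.* Fix $u\in\mathcal N$, $\sigma$ and $A$. The event that both $\sigma$ and $\sigma^A$ are near-optimal at $u$ is an intersection of half-spaces in parameter space. It is invariant under the gauge transformation for $A$. That transformation negates

$$X=p(\sigma)-p(\sigma^A)=2\sum_{i\in A}\sigma_ia_i+2\gamma e_0\sum_{i\in A,\,j\notin A}J_{ij}\sigma_i\sigma_j .$$

So if the event has positive probability, the conditional mean of $X$ is zero. The covariance of $X$ is at most $8|A|I$. By (F2), $|X|>C\sqrt{|A|D}$ has conditional probability at most $N^{-60d}$.

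By Lemma 9, the probabilities of the conditioning events sum to at most $2$ over all pairs $(\sigma,A)$. A union bound over $\mathcal N$, together with (2), proves the claim. ∎

Write $\bar p(u)=\mathbb E\,p(\sigma(u))$.

**Lemma 10.** (a) In a Gaussian BM, typically $|p(\sigma(u))-\bar p(u)|\le C\sqrt{ND}$ for all $u\in\mathcal N$.

(b) In a Gaussian sDBM, typically $|(J\sigma)_i|\le C\sqrt D$ for all $i$ and all $\sigma$ that are optimal somewhere on $S$.

*Proof.* (a) Condition on the convex event that $\sigma$ is optimal at $u$. By gauge invariance, the conditional mean of $p(\sigma)$ does not depend on $\sigma$, so it equals $\bar p(u)$. The covariance of $p(\sigma)$ is at most $2NI$. Apply (F2) and sum over $\sigma$ and $u$.

(b) Condition on the convex event that $\sigma$ is near-optimal at $u\in\mathcal N$. By gauge invariance, this event has probability at least $2^{-N}$, and we may take $\sigma=(1,\dots,1)$. The permutations that preserve the partition into layers act transitively on the units. Hence the conditional mean $m$ of $(J\sigma)_i$ does not depend on $i$.

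We have $\sum_i(J\sigma)_i=2J(\sigma)$, and $J(\sigma)$ has variance at most $N/2$. Jensen's inequality, applied to its exponential moments, bounds its conditional mean in absolute value by $\sqrt{N\log2^N}\le N$. Thus $|m|\le2$. Since $(J\sigma)_i$ has variance at most $1$, the claim follows from (F2), Lemma 9, (2), and a union bound over $i$ and $\mathcal N$. ∎

### A.3 On the Number of Effective Mixtures of a Random BM

*Proof of Proposition 3.* Put $\delta=1/(2\phi n\sqrt\Lambda)$. Let $Q(v)$ count the states $\sigma$ that are optimal at $v$ after each $b_i$ is replaced by $b_i+\sigma_is_i/n$.

Suppose that $\sigma$ is optimal at a point $v^*$ of the unit ball. By (F3), at least half of the points $v$ within distance $\delta$ of $v^*$ satisfy $|W_i\cdot(v-v^*)|\le s_i/n$ for all $i$. At such a point $\sigma$ is counted by $Q(v)$, because every field has moved in the direction of $\sigma_i$. Therefore

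$$\tfrac12R(1)\operatorname{vol}\{|v|\le\delta\}\le\int_{|v|\le2}Q(v)\,dv .$$

Let $\xi_i$ be the standardized biases. The Gaussian shift formula, uniqueness of the optimum, and Jensen's inequality give

$$\mathbb EQ(v)=\sum_\sigma\mathbb E\Big[\mathbf 1\{\sigma\text{ optimal at }v\}\,e^{\sigma\cdot\xi/n-N/(2n^2)}\Big]\le\big(\mathbb Ee^{|\xi_1|/n}\big)^N\le\big(\mathbb Ee^{|\xi_1|}\big)^d\le3^d .$$

Hence $\mathbb ER(1)\le2(6/\delta)^d$. ∎

**Lemma 11.** In a Gaussian BM, $(\bar p(w)-\bar p(u))\cdot w\ge cN|u-w|^2$ for all $u,w\in S$.

*Proof.* Let $\sigma=\sigma(u)$ and $\theta=\theta(u)$, and put $X=\mathbb E\,\theta\cdot\sigma$ and $Y=\mathbb EJ(\sigma)$. The components of the $a_i$ orthogonal to $u$ are independent of $\sigma$, so $\bar p(u)=Xu+\gamma Ye_0$. The pairs $(\theta(w),J)$ and $(\theta,J)$ have the same law, so

$$\bar p(w)\cdot w=\mathbb E\max_\tau\big(\theta\cdot\tau+\gamma w_0J(\tau)\big)\ge X+\gamma w_0Y .$$

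The left side of the claim is thus at least $X(1-u\cdot w)=X|u-w|^2/2$.

It remains to show that $X\ge cN$. We have $\sigma_i=\operatorname{sign}(\theta_i-z_i)$ for a threshold $z_i$ independent of $\theta_i$. Hence $X=2\sum_i\mathbb E\varphi(z_i)$, where $\varphi$ is the standard normal density.

The cheapest change of state that flips $i$ costs $2|\theta_i-z_i|$, and this is at most $2\lambda_i(\sigma,u)$. Also $\sum_i\lambda_i(\sigma,u)=\theta\cdot\sigma+2\gamma u_0J(\sigma)$. It follows that

$$\sum_i\mathbb E|z_i|\le2\sum_i\mathbb E|\theta_i|+2\,\mathbb E\max_\tau|J(\tau)|\le CN .$$

By Markov's inequality, $\sum_i\mathbb P(|z_i|\le2C)\ge N/2$. This gives $X\ge cN$. ∎

*Proof of Theorem 4.* Condition on $W$ and $J$, and apply Proposition 3 with $\phi=\max(1,\max_i|W_i|/\sqrt d)$. By (F1), $\mathbb P(\phi>1+x)\le2Ne^{-dx^2/2}$, so $\mathbb E\phi^d\le(C\sqrt\Lambda)^d$. This proves the upper bound.

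Adding Lemma 11 to its copy with $u$ and $w$ exchanged gives $|\bar p(u)-\bar p(w)|\ge cN|u-w|$. By Lemma 10(a), typically any two net points at distance at least $C\sqrt{\Lambda/n}$ have different optimal states. The cap $u_0>0.9$ corresponds to part of the unit ball. By comparison of measures, it contains at least $(cn/\Lambda)^{d/2}$ net points with this separation. Each has a unique optimal state almost surely, so it lies in the interior of a region. ∎

### A.4 On Soft Units

For $\sigma$ optimal at $u\in S$, write $U(\varepsilon)=\{i:\lambda_i(\sigma,u)\le\varepsilon\}$. All stabilities of an optimal state are nonnegative, by (1).

**Lemma 12.** A Gaussian sDBM of any width typically has the following properties.

(a) $|J_A(\sigma)|\le C|A|\sqrt{(|A|+d)\Lambda/N}$ for all $A$ and $\sigma$.

(b) For all $u\in S$, all $\sigma$ optimal at $u$, and all $\varepsilon\ge0$, we have $|U(\varepsilon)\cap V|\le C(|V|\varepsilon+D)$. Here $V$ is any layer or the set of all hidden units.

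(c) Any two states $\sigma,\tau$ that are optimal at the same $u\in S$ satisfy $|p(\sigma)-p(\tau)|\le C\Lambda N\ell(u)$.

*Proof.* (a) If $|A|=K$, the variance of $J_A(\sigma)$ is at most $K^2/(2N)$. Take a union bound over $K$ and over the at most $(2N)^K$ signed sets of size $K$.

(b) Fix $u\in\mathcal N$, a set $I$ of $k$ units, and signs on $I$. A near-optimal state with these signs is near-optimal for the clamped problem, which does not involve $(\theta_i(u))_{i\in I}$. By Lemma 9, that problem has at most $2$ near-optimal states on average. For each of them, the conditional probability that $|\lambda_i|\le\varepsilon$ for all $i\in I$ is at most $\varepsilon^k$.

Summing over signs and over $I\subset V$, the probability that some near-optimal state has $k$ such units in $V$ is at most $2(2e|V|\varepsilon/k)^k$. For $k=\lceil15|V|\varepsilon+CD\rceil$, this is at most $2e^{-CD}$. Take a union bound over $u$, $V$, and $\varepsilon\in\{1/N,2/N,\dots,1\}$. The claim for general $u$ and $\varepsilon\le\frac12$ follows from (2) by rounding. For $\varepsilon>\frac12$ it is trivial.

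(c) Let $\tau=\sigma^A$, $K=|A|$ and $t=t(u)$. By (1), $\sum_{i\in A}\lambda_i\le2t|J_A(\sigma)|$. By (a), at least half of the units of $A$ have stability at most $Ct\sqrt{(K+d)\Lambda/N}$. Part (b) then gives $K\le Ct\sqrt{N(K+d)\Lambda}+CD$, so $K\le C\Lambda(Nt^2+d)$. By Lemma 5,

$$|p(\sigma)-p(\tau)|\le C\Lambda\sqrt{d(Nt^2+d)}\le C\Lambda N\ell(u).\qquad∎$$

*Proof of Lemma 6.* Let $C_1$ be a large constant, let $k\ge C_1D$, and put $m=\lfloor k/(C_1\Lambda)\rfloor$. We first show that the following typically holds for all such $k$. For all sets $U_1,U_2$ of $k$ units each that have no layer in common, all $\sigma$, and both signs $\varsigma=\pm1$, there is a set $A\subset U_1\cup U_2$ with

$$|A|\le2m,\qquad\varsigma J_A(\sigma)\ge\frac{m^{3/2}}{5\sqrt N}.\tag{4}$$

Fix these data. Let $\Xi$ be the average, over all $m$-subsets $V_1\subset U_1$ and $V_2\subset U_2$, of

$$\max_{A\subset V_1\cup V_2}\varsigma\sqrt N\,J_A(\sigma).$$

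To bound $\mathbb E\Xi$ from below, let $A$ consist of $V_2$ and those $i\in V_1$ with $\varsigma\sigma_i\sum_{j\in V_2}J_{ij}\sigma_j>0$. The couplings inside $V_1$ and inside $V_2$ are independent of this choice, so their contribution has mean zero. The cross terms have mean $m\sqrt{m/(2\pi)}$. Thus $\mathbb E\Xi\ge0.39\,m^{3/2}$.

A given pair of units lies in $V_1\cup V_2$ for a fraction at most $(m/k)^2$ of the choices, and there are at most $2k^2$ pairs. So $\Xi$ is $(\sqrt2m^2/k)$-Lipschitz in the variables $\sqrt NJ_{ij}$. By (F1),

$$\mathbb P(\Xi<m^{3/2}/5)\le2e^{-ck^2/m}\le2e^{-cC_1k\Lambda}.$$

There are at most $2(2N)^{2k}$ choices of data, and $k\ge d$. A union bound proves (4).

Now let $\sigma$ be optimal at $u$, and write $t=t(u)$ and $\ell=\ell(u)$. If $t\le n^{-1/2}$, then $N\le2d/\ell$, and Lemma 12(b) already gives the claim.

Suppose instead that $t>n^{-1/2}$, so that $N/t^2\le4d/\ell^2$. If $U(\varepsilon)$ contains sets $U_1,U_2$ as above, apply (4) with $\varsigma=\operatorname{sign}u_0$. The cost (1) is nonnegative, so $m\le25N\varepsilon^2/t^2$. Consequently $U(\varepsilon)$ cannot contain two sets with no common layer that both have size $k_0$, where $k_0=\lceil CD(1+\varepsilon^2/\ell^2)\rceil$.

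Collect the parts of $U(\varepsilon)$ layer by layer, stopping if $k_0$ units have been collected. Fewer than $k_0$ units can remain. By Lemma 12(b),

$$|U(\varepsilon)|\le2k_0+C(M\varepsilon+D).$$

Finally, $M\le dL$ and $\ell\le2/\sqrt n$ give $M\le\sqrt{dN}\le2d/\ell$. This proves the lemma. ∎

### A.5 On the Upper Bound for an sDBM

Assume that $M\le dL$. Let $\mathcal G$ be the event that (2) and the conclusions of Lemmas 5, 6, 10 and 12 hold. Put $\delta(u)=\ell(u)/\Lambda^4$. The function $\ell$ is $1$-Lipschitz, so it changes by at most a factor of $2$ within distance $\delta(u)$ of $u$.

For $u\in S$, let $\mathcal E_\sigma(u)$ be the event that $\mathcal G$ holds and that there is a point $u^*\in S$ such that

- $\sigma$ is optimal at $u^*$, and $|u-u^*|\le\delta(u)$;
- with $\alpha=u\cdot u^*$ and $y=u-\alpha u^*$, we have $|\lambda_i(\sigma,y)|\le C_2\Lambda\delta(u)$ for all $i$.

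Note that $\alpha\in[\frac12,1]$ and $|y|\le\delta(u)$. The constant $C_2$ is fixed after the next lemma, which holds for any value of it.

**Lemma 13.** For every $u\in S$, we have $\sum_\sigma\mathbb P(\mathcal E_\sigma(u))\le C^d$.

*Proof.* Fix $\sigma$, and write $\ell=\ell(u)$, $\delta=\delta(u)$ and $\mathcal E=\mathcal E_\sigma(u)$. Define

$$\psi(x)=\frac{\ell^2}{\Lambda^2\,(\ell+\max(x,0))},\qquad\psi_i=\psi(\lambda_i(\sigma,u)).$$

Let $T$ be the map of parameter space that replaces each $a_i$ by $a_i+\sigma_i\psi_iu$. It fixes $J$ and the components of the $a_i$ orthogonal to $u$. It acts on each $\lambda_i(\sigma,u)$ separately, by $x\mapsto x+\psi(x)$. Since $|\psi'|\le\Lambda^{-2}$, it is a bi-Lipschitz bijection.

*Step 1: the cost in probability.* Take a parameter point in $\mathcal E$, and put $\lambda_i^*=\lambda_i(\sigma,u^*)\ge0$. We have $\lambda_i(\sigma,u)=\alpha\lambda_i^*+\lambda_i(\sigma,y)$ and $|\lambda_i(\sigma,y)|\le\ell/2$. Hence

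$$\tfrac12(\ell+\lambda_i^*)\le\ell+\max(\lambda_i(\sigma,u),0)\le2(\ell+\lambda_i^*).\tag{5}$$

By Lemma 6, at most $\min(N,CD4^j)$ units have $\ell+\lambda_i^*\in[2^j\ell,2^{j+1}\ell)$. Summing over $j\ge0$ gives

$$\sum_i\frac{\ell^2}{(\ell+\lambda_i^*)^2}\le CD\Lambda=Cd\Lambda^2 .$$

Using (5) and $\ell^2\le4d/N$, we obtain

$$\sum_i|\psi'(\lambda_i(\sigma,u))|\le Cd,\qquad\sum_i\psi_i^2\le\frac{Cd^2}{N\Lambda^2}.$$

By the first bound, the Jacobian of $T$ is at least $e^{-Cd}$. By the second bound and $|\theta(u)|\le C\sqrt{N\Lambda}$, the map $T$ changes $|\theta(u)|^2$ by at most $Cd$. So it changes the Gaussian density by a factor of at most $e^{Cd}$. The change of variables formula yields

$$\mathbb P(\mathcal E)\le C^d\,\mathbb P(T\mathcal E).\tag{6}$$

*Step 2: every flip becomes costly at $u^*$.* Below, a tilde refers to the machine after $T$ is applied. Let $A$ be a set of $K\ge1$ units, and put $\kappa=\min(K,\sqrt{Kd})$. If flipping $A$ costs $\Delta\ge0$ at $u^*$, its new cost is

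$$\tilde\Delta=\Delta+2\alpha\sum_{i\in A}\psi_i .$$

By Lemma 12(a), $4t(u^*)|J_A(\sigma)|\le K\varepsilon$, where $\varepsilon=C\ell\sqrt{(1+K/d)\Lambda}\ge\ell$. If the average of $\lambda_i^*$ over $A$ is at least $\varepsilon$, then (1) gives $\Delta\ge K\ell$. Otherwise, (5) and the convexity of $1/(\ell+x)$ give $\sum_{i\in A}\psi_i\ge K\ell^2/(4\Lambda^2\varepsilon)$. In both cases,

$$\tilde\Delta\ge c\,\ell\kappa\Lambda^{-5/2}.\tag{7}$$

In particular, $\sigma$ is still optimal at $u^*$.

*Step 3: the enlarged region contains $u$.* Suppose that the new machine lies in $\mathcal G$, but that $\sigma$ is not optimal for it at $u$. Move along the segment from $\alpha u^*$ to $u=\alpha u^*+y$. At some point, $\sigma$ and another state $\sigma^A$ are both optimal. The cost of flipping $A$ is affine along the segment, so

$$\big|y\cdot(\tilde p(\sigma)-\tilde p(\sigma^A))\big|\ge\tilde\Delta/2.\tag{8}$$

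If $K\ge d$, Lemma 5 for the new machine bounds the left side by $C\delta\sqrt{KD}$.

If $K<d$, we use (1) with $y$ in place of $u$. We have

$$|\tilde\lambda_i(\sigma,y)|\le|\lambda_i(\sigma,y)|+\psi_i\delta\le C\Lambda\delta ,$$

and $|J_A(\sigma)|\le CK\sqrt\Lambda$ by Lemma 12(a). So the left side of (8) is at most $CK\Lambda\delta$.

In either case it is at most $C\Lambda\delta\kappa=C\ell\kappa\Lambda^{-3}$. For large $N$, this contradicts (7) and (8).

We have shown that on $T\mathcal E$, either $\sigma$ is optimal at $u$, or $\mathcal G$ fails and $\sigma$ is optimal somewhere on $S$. Summing (6) over $\sigma$ and using (3),

$$\sum_\sigma\mathbb P(\mathcal E_\sigma(u))\le C^d\big(1+\mathbb E[R^*\mathbf 1_{\mathcal G^c}]\big)\le2C^d .\qquad∎$$

*Proof of the upper bound in Theorem 7.* Assume $\mathcal G$, and let $\sigma$ be the state of a region counted by $R(r)$. Then $\sigma$ is optimal at some $u^*\in S$ with $u_0^*\ge1/(2r)$. Hence $\ell(u^*)\ge\ell_r$, where $\ell_r=1/n+\gamma/(2r\sqrt n)$.

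Choose $u$ uniformly from the cap of radius $\delta(u^*)/2$ about $u^*$. The direction of $y$ is then uniform in the $d$-dimensional space orthogonal to $u^*$. By (2) and Lemma 10(b), each linear function $\lambda_i(\sigma,\cdot)$ has norm at most $C\sqrt D$. By (F3), for a suitable absolute $C_2$, the event $\mathcal E_\sigma(u)$ holds for at least half of the cap. Therefore

$$\int_{\{\ell(u)\ge\ell_r/2\}}\mathbf 1_{\mathcal E_\sigma(u)}\,\delta(u)^{-d}\,d\mu(u)\ge c^d .$$

Sum over $\sigma$ and take expectations. Lemma 13 and (3) give

$$\mathbb ER(r)\le1+(C\Lambda^4)^d\int_S\max(\ell(u),\ell_r)^{-d}\,d\mu(u).$$

Put $x_0=1/\min(r,\gamma_*\sqrt n)$. Then $x_0\in[n^{-1/2},1]$ and $\Phi=(\sqrt n/\gamma_*)^dx_0^{1-d}\ge1$. From the definitions,

$$\max(\ell(u),\ell_r)\ge\frac{\gamma_*\max(|u_0|,x_0)}{2\sqrt n}.$$

Split $S$ into the band $|u_0|\le x_0$ and at most $C\Lambda$ dyadic bands. Since $\mu(|u_0|\le x)\le C\sqrt d\,x$, each band contributes at most $C^d\Phi$ to the integral. Thus $\mathbb ER(r)\le1+(C\Lambda^4)^d\Lambda\Phi\le\Lambda^{6d}\Phi$. ∎

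### A.6 On the Lower Bound for an sDBM

*Proof of the lower bound in Theorem 7.* Assume (2) and the conclusions of Lemmas 10(a) and 12(c). None of these requires $M\le dL$.

Let $\rho=C_3\sqrt{\Lambda/n}$, with $C_3$ a large constant. If $\rho>\frac12$, then $\Phi\le n^d\le\Lambda^{2d}$, and the claim is trivial. Otherwise put $x=\max(x_0,\rho)\le1$, with $x_0$ as in Section A.5.

For $y\in\mathbb R^d$, let $u(y)=(y_1,1,y_2,\dots,y_d)$ and $\hat u(y)=u(y)/|u(y)|$. Let $\pi$ delete the coordinate that equals $1$ in this chart. Define

$$f(y)=\max_\sigma H_{u(y)}(\sigma),\qquad q(y)=\pi\bar p(\hat u(y)).$$

On $|y|\le7$, the map $\hat u$ is bi-Lipschitz with absolute constants. Apply Lemma 11 in both orders, multiply the two inequalities by $|u(y)|$ and $|u(y')|$, and add them. On this ball we obtain

$$(q(y)-q(y'))\cdot(y-y')\ge cN|y-y'|^2 .\tag{9}$$

Let

$$\Omega=\{y:\ 3x\le y_1\le4x,\ |(y_2,\dots,y_d)|\le\tfrac12\}.$$

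A point within distance $\rho$ of $\Omega$ has $2x\le y_1\le5x$. It corresponds to the visible vector $v=(1,y_2,\dots,y_d)/y_1$, and $|v|\le\sqrt2/(2x)<r$. Under this correspondence, the full-dimensional affine pieces of $f$ in $y_1>0$ give linear regions of $\hat F$.

*Step 1: each mean slope is a subgradient nearby.* Fix $y\in\Omega$ and put $z=q(y)$. Let $y^*$ minimize $f(y')-z\cdot y'$ over $|y'-y|\le\rho$. We claim that $y^*$ is an interior point of this ball.

Suppose not. Choose $y''$ within $CN^{-6}$ of the midpoint of $y$ and $y^*$, with $\hat u(y'')\in\mathcal N$. Then $g=\pi p(\sigma(\hat u(y'')))$ is a subgradient of $f$ at $y''$. Minimality of $y^*$ implies

$$(g-z)\cdot(y^*-y'')\le0 .$$

On the other hand, if $C_3$ is large enough, (9) and Lemma 10(a) give

$$(g-z)\cdot(y''-y)\ge cN\rho^2-C\rho\sqrt{ND}\ge1 .$$

The vectors $y^*-y''$ and $y''-y$ differ by at most $CN^{-6}$, and $|g-z|\le CN^3$. The two inequalities are therefore incompatible. So $y^*$ is interior, and $z\in\partial f(y^*)$.

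*Step 2: counting.* The set $\partial f(y^*)$ is the convex hull of the gradients $\pi p(\sigma)$ of the full-dimensional pieces that meet at $y^*$. These pieces are counted by $R(r)$, and their states are all optimal at $\hat u(y^*)$. By Lemma 12(c), their gradients lie within

$$C\Lambda N\Big(\frac1n+\frac{5\gamma x}{\sqrt n}\Big)\le\frac{C\Lambda N\gamma_*x}{\sqrt n}=:\beta$$

of one another. Here we used $1/n\le\gamma_*x_0/\sqrt n$.

Thus we can assign to each $y\in\Omega$ a counted region whose gradient lies within $\beta$ of $q(y)$. By (9), the points assigned to any one region lie in a ball of radius $C\beta/N$. Comparing volumes,

$$R(r)\ge x\Big(\frac{cN}{\beta}\Big)^d\ge\Big(\frac c\Lambda\Big)^d\Big(\frac{\sqrt n}{\gamma_*}\Big)^dx^{1-d}.$$

Since $x_0\ge n^{-1/2}$, we have $x\le C_3\sqrt\Lambda\,x_0$. Hence $R(r)\ge(c\Lambda^{-3/2})^d\Phi\ge\Lambda^{-2d}\Phi$. ∎
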